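# Gaussian Noise Injection Creates No Metastable Noise-Sensitive State in Smooth Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Noise Injection Node (NIN) feeds pure noise into a network through trainable weights. We ask whether training can get stuck in a state whose data-averaged loss depends on this noise. We consider any fixed smooth network in which Gaussian NINs feed a layer with a trainable bias, trained by plain SGD with a small learning rate $\eta$. We prove that, within an expected $\exp(\eta^{-1+c})$ steps for some $c>0$, SGD either leaves a prescribed ball or comes close to a critical point whose data-averaged loss is independent of the noise. Noise-sensitive states therefore have zero escape barrier. We assume no weight decay, label noise, added perturbations, strict saddles or nondegenerate gradient noise. If the noise is frozen on $n$ training examples, with $n$ large, the bound becomes $\exp(\max(\eta,1/n)^c/\eta)$. If the loss also has finitely many critical values in the ball and the gradients have an exponential moment, then any compact set of noise-sensitive states takes up an exponentially small share of long training runs, until the ball is left.

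## 1 Introduction

Levi, Bloch, Freytsis and Volansky [1] attached NINs to neural networks through trainable Noise Injection Weights (NIWs). Over a wide range of noise strengths they found that Stochastic Gradient Descent (SGD) suppresses the NIWs with no regularization. This happened whether the noise was resampled or frozen before training. Their explanation uses a second-order expansion in the noise and a scalar linear model. It leaves open whether a nonlinear network can have a further phase, in which training settles in a state that is still sensitive to the noise.

The same question arises in feature learning, since an irrelevant input coordinate is a NIN. For Gaussian inputs, Mousavi-Hosseini et al. [2] proved that SGD removes irrelevant weights from a two-layer network under sufficiently strong weight decay. The closest result to ours is that of Tsikouras et al. [3]. For general smooth architectures with trained biases, they show that any positive weight decay forces these weights to vanish at second-order stationary points. They reach such points by perturbed gradient descent. Without weight decay, Beneventano et al. [4] explain the suppression as implicit regularization, with proofs mainly for linear and diagonal networks.

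Two obstacles arise for a general network trained as in [1]. First, without a penalty there are noise-sensitive critical points with no negative curvature, so saddle-avoidance theorems such as [5, 6] do not apply. Second, the gradient noise of a network is degenerate, and plain SGD can be attracted to saddles [7]. The large-deviation theory of Azizian et al. [8] allows degenerate saddles, but it assumes a positive definite noise covariance.

We overcome both obstacles using only the randomness of the NINs. For Gaussian NINs feeding a layer with a trainable bias in a fixed smooth network, our results are as follows.

(i) For small $\eta$, SGD leaves any compact set whose critical points are all noise-sensitive in expected time at most $\exp(\eta^{-1+c})$ (Theorem 1). With uniform noise in place of Gaussian noise, this can take time $\exp(\Omega(1/\eta))$.

(ii) If the noise is frozen on $n$ examples, the escape barrier is at most $n^{-c}$ with high probability for large $n$ (Theorem 1).

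(iii) Suppose also that the loss has finitely many critical values in a ball and that the gradients have an exponential moment there. Then, until it leaves the ball, SGD spends an exponentially small share of long runs in such a set (Theorem 2). For NINs feeding a final hidden GELU layer, with squared loss on a finite dataset, both conditions hold and the conclusion applies to the individual outputs (Corollary 3).

The results are asymptotic, and the time bound is subexponential but not polynomial. They do not cover ReLU activations, and they do not exclude growth of the weights.

## 2 Noise Injection Weights and Blind States

Let $m$ NINs output $\sigma_\epsilon\epsilon$, where $\sigma_\epsilon>0$ is fixed and $\epsilon\sim\mathcal N(0,I_m)$ is independent of the example $\zeta=(x,y)$. They feed a layer with bias $b$ through a matrix $W$ of NIWs. Write $\theta=(b,W,\omega)\in\mathbb R^N$, where $\omega$ collects all other parameters. The single-sample loss and its mean are

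$$
\mathcal L(\theta;\zeta,\epsilon)=\ell(b+\sigma_\epsilon W\epsilon,\ \omega;\ \zeta),\qquad L(\theta)=\mathbb E\,\mathcal L(\theta;\zeta,\epsilon).
$$

Throughout, *smooth* means the following.

**Assumption (S).** The function $\ell(z,\omega;\zeta)$ is $C^\infty$ in $(z,\omega)$. For $\omega$ in a bounded set, each derivative, including $\ell$ itself, is bounded by $Y(\zeta)(1+|z|)^q$ for some $q$ and some square-integrable $Y$.

This covers feed-forward networks of any depth and width with tanh, sigmoid, softplus, GELU or SiLU activations, under squared or cross-entropy loss, when the data have all moments. Labels may be deterministic.

Training is plain SGD with a fixed batch size:

$$
\theta_{t+1}=\theta_t-\frac{\eta}{|\mathcal B|}\sum_{(\zeta,\epsilon)\in\mathcal B_t}\nabla\mathcal L(\theta_t;\zeta,\epsilon).
$$

The pairs are drawn independently from a law $P_n$. For *resampled* noise we set $n=\infty$ and let $P_\infty=P$ be the law of $(\zeta,\epsilon)$. Here $\zeta$ may be uniform on a finite training set. For *frozen* noise, $P_n$ is the empirical law of $n$ independent pairs from $P$. In both cases $L$ denotes the mean under $P$, and we put $\rho=\max(\eta,1/n)$.

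We call $\theta$ **blind** if its loss profile

$$
h_\theta(e)=\mathbb E_\zeta\,\mathcal L(\theta;\zeta,e),\qquad e\in\mathbb R^m,
$$

is constant, and **noise-sensitive** otherwise. At a blind point, rescaling or deleting the NIWs leaves $L$ unchanged. In particular, a blind strict local minimum has $W=0$.

Shifting the bias along the NIWs is the same as shifting the noise. With $\theta^\xi=(b+\sigma_\epsilon W\xi,W,\omega)$,

$$
\mathcal L(\theta^\xi;\zeta,\epsilon)=\mathcal L(\theta;\zeta,\epsilon+\xi).\tag{1}
$$

Let $\mathrm{He}_j(\epsilon)=\nabla_\xi^j e^{\xi\cdot\epsilon-|\xi|^2/2}|_{\xi=0}$ be the Hermite tensors, and define

$$
A_j(\theta)=\nabla_\xi^jL(\theta^\xi)\big|_{\xi=0}=\mathbb E\big[\mathrm{He}_j(\epsilon)\mathcal L(\theta;\zeta,\epsilon)\big],\qquad S_k=\sum_{j=1}^k|A_j|.
$$

All norms are Euclidean. The $A_j$ are smooth. By completeness of the Hermite polynomials, $\theta$ is blind exactly when $A_j(\theta)=0$ for all $j\ge1$. We will use three identities:

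$$
\nabla_\xi A_j(\theta^\xi)=A_{j+1}(\theta^\xi),\qquad A_1=\sigma_\epsilon W^{\mathsf T}\nabla_bL,\qquad \operatorname{Tr}A_2=\langle W,\nabla_WL\rangle.\tag{2}
$$

The first two follow from the definitions. The third follows from Gaussian integration by parts, which gives $\nabla_WL=\sigma_\epsilon^2(\nabla_b^2L)W$. This is the exact form of the curvature-driven NIW update in [1], and it is the key identity of [3].

## 3 Single-Neuron Toy Models

Take $b,W\in\mathbb R$, $\sigma_\epsilon=1$ and a single example.

*A degenerate saddle.* A quadratic neuron with label $3$ has $\ell(z)=(z^2-3)^2$. With $u=W^2-1$,

$$
L=6+b^4+6b^2u+3u^2 .
$$

The point $(b,W)=(0,1)$ is noise-sensitive and second-order stationary. It is even a strict local minimum along every straight line. The loss falls only in a curved region, for instance along $u=-b^2$. So the conclusion of [3] fails at zero weight decay.

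*A trap for non-Gaussian noise.* Let $\ell(z)=\cos z$ and let $\epsilon$ be uniform on $[-1,1]$. Then $L=\cos b\,\sin W/W$ has a nondegenerate local minimum at $b=0$, $W\approx4.49$, and its profile is not constant. The gradients are bounded, so Lemma 8 below shows that SGD started there stays nearby for $\exp(\Omega(1/\eta))$ steps. A centered, symmetric noise law is therefore not enough.

## 4 Evolution of a General Network

Let $\tau_K$ be the first step at which SGD is outside a set $K$. If $K$ is compact and contains no blind critical point of $L$, then by compactness there is a $k$ such that

$$
S_k>0\quad\text{at every critical point in }K.\tag{3}
$$

**Theorem 1.** *Assume (S). Let $K$ be compact and satisfy (3), and let $p\in(0,1)$. For all sufficiently small $\rho=\max(\eta,1/n)$,*

$$
\sup_{\theta\in K}\mathbb E_\theta\,\tau_K\le\exp\!\big(\rho^{\,c}/\eta\big),\qquad c=2^{-k-6}.
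$$

*For frozen noise, this holds with probability at least $1-p$ over the training set.*

For example, let $K$ be a closed ball with an open neighborhood of the blind critical points removed. Within the stated time, SGD reaches that neighborhood or leaves the ball. The threshold on $\rho$ depends on the learning problem, $K$ and $p$. For frozen noise, the theorem thus concerns training sets that are large relative to the network.

The next result shows that SGD rarely returns to $K$.

**Theorem 2.** *In the setting of Theorem 1, let $D\supset K$ be a closed ball. Suppose that $L$ takes finitely many values at its critical points in $D$, and that $\mathbb E\exp(\kappa_0\sup_D|\nabla\mathcal L|)<\infty$ for some $\kappa_0>0$. For every $a>0$ there is a $c'>0$ such that, for all sufficiently small $\rho$, all $\theta\in D$ and all $T\ge1$,*

$$
\mathbb E_\theta\,\#\{t<\min(T,\tau_D):\theta_t\in K\}\le e^{a/\eta}+Te^{-c'/\eta}.\tag{4}
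$$

*For frozen noise, this again holds with probability at least $1-p$.*

Blindness concerns the data-averaged loss. In the following setting, which includes one-hidden-layer GELU networks of any width, it also controls the outputs.

**Corollary 3.** *Consider a network $f_\theta$ of any depth with real-analytic activations and an affine readout. Suppose that its last hidden layer has GELU units and a trainable bias, and receives resampled Gaussian NINs. Train it with squared loss on any finite dataset. For every closed ball $D$ and every $\delta>0$, the bound (4) holds for*

$$
K=\Big\{\theta\in D:\ \max_i\ \mathbb E_\epsilon|f_\theta(x_i,\epsilon)-f_\theta(x_i,0)|^2\ge\delta\Big\}.
$$

As in Freidlin–Wentzell theory [9], the proofs find a cheap change of the sampling law that forces an escape. The construction has three parts, governed by a small parameter $\lambda$ and a large parameter $M$, which is a small power of $1/\lambda$.

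*An auxiliary loss.* We subtract $\lambda$ times a smoothed version of $S_k$ from $L$. Near its critical points in $K$, the resulting function $G$ has curvature of order $-M\lambda$ along some shift $\theta^\xi$. The smoothing uses a hierarchy of scales, in the spirit of hypocoercivity [10].

*Shift and release.* SGD may be unable to move in the direction of this shift. By (1), however, reweighting the noise makes SGD descend $\theta\mapsto G(\theta^\xi)$, at a relative entropy of $O(\lambda^2)$ per sample. We switch $\xi$ on abruptly and then return it slowly to zero. This retains most of the gain, whatever path the parameters take.

*Counting.* Yomdin's quantitative Sard theory [11, 12] limits the near-critical values of $G$. The escape then takes $O(\lambda^{-2}M^{-1/4}/\eta)$ steps, so its total relative entropy is $O(M^{-1/4}/\eta)$.

Theorem 1 is proved in Apps. A and B. Theorem 2 and Corollary 3 are proved in App. C.

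## 5 Conclusions

At small learning rates, a smooth network with resampled Gaussian NINs and a trainable bias has no bounded metastable phase in which its loss stays sensitive to the noise. No regularizer or external perturbation is needed, because the NINs supply the fluctuations that drive the escape. Freezing the noise adds a barrier that vanishes as the training set grows. The same statements apply to irrelevant coordinates of isotropic Gaussian inputs.

We do not know whether the escape time is polynomial in $1/\eta$, or whether Theorem 2 needs its assumption on critical values. Nonsmooth activations, and networks large enough to memorize frozen noise, also lie outside our results.

## A The Auxiliary Loss

Fix a compact $K$ satisfying (3) and a closed ball $D\supset K$. Let $D^+$ be the concentric ball with radius larger by $2$. From now on, $C$ and $c$ denote positive constants that may change from line to line. They never depend on $\lambda$, $\eta$ or $n$, and $\lambda$ is always sufficiently small.

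Set

$$
M=\lambda^{-2^{-k}},\qquad r_k=1/M,\qquad r_j=r_{j+1}^2/M\quad(1\le j<k).
$$

Then $M\lambda=r_1\le\dots\le r_k$, and $r_k\to0$ as $\lambda\to0$. Define

$$
\phi_j(a)=\sqrt{|a|^2+r_j^2},\qquad G=L-\lambda\sum_{j=1}^k\phi_j(A_j),\qquad G^\xi(\theta)=G(\theta^\xi).
$$

Each $\phi_j$ is convex and $1$-Lipschitz, and

$$
\frac{r_j^2}{(|a|^2+r_j^2)^{3/2}}\,I\preceq\nabla^2\phi_j(a)\preceq\frac1{r_j}\,I.\tag{5}
$$

Since $\lambda\le r_j$, the first and second derivatives of $G^\xi(\theta)$ in $(\theta,\xi)$ are bounded by $C$ for $\theta\in D^+$ and $|\xi|\le1$.

**Lemma 4.** *If $\theta\in K$ and $|\nabla G(\theta)|\le\lambda$, then some $\xi$ with $|\xi|=\lambda$ satisfies $G^\xi(\theta)\le G(\theta)-cM\lambda^3$.*

*Proof.* We have $|\nabla L(\theta)|\le C\lambda$, so (2) gives $|A_1|+|\operatorname{Tr}A_2|\le C\lambda$. In particular $|A_1|\le r_1$.

By (3), the continuous function $S_k+|\nabla L|$ is bounded away from zero on $K$. Hence $S_k(\theta)\ge c$, and $|A_j|>r_j$ for some $j\le k$. There is therefore an index $J<k$ with

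$$
|A_J|\le r_J,\qquad |A_{J+1}|>r_{J+1}.
$$

For a function $F$, write

$$
\Delta F=\sum_{i=1}^m\big[F(\theta^{\lambda e_i})+F(\theta^{-\lambda e_i})-2F(\theta)\big].
$$

Taylor expansion and (2) give

$$
\Delta L=\lambda^2\operatorname{Tr}A_2+O(\lambda^4)\le C\lambda^3,\qquad A_j(\theta^{\pm\lambda e_i})=A_j\pm\lambda A_{j+1}e_i+O(\lambda^2).
$$

Convexity and the Lipschitz bound imply $\Delta[\phi_j(A_j)]\ge-C\lambda^2$ for every $j$.

For $j=J$ we can do better. Since $\lambda|A_{J+1}|\le r_1\le r_J$, the points $A_J\pm\lambda A_{J+1}e_i$ lie in the ball $|a|\le2r_J$. On this ball, (5) gives $\nabla^2\phi_J\succeq I/(12r_J)$. Thus

$$
\Delta[\phi_J(A_J)]\ge\frac{\lambda^2|A_{J+1}|^2}{12r_J}-C\lambda^2\ge\Big(\frac M{12}-C\Big)\lambda^2.
$$

It follows that $\Delta G\le(C-M/12)\lambda^3$. As $M\to\infty$, one of the $2m$ shifts has the stated property. ∎

For the next lemma we use a standard fact [11; 12, Ch. 4]. Consider semialgebraic subsets of a fixed ball in $\mathbb R^N$, defined by a bounded number of polynomials of bounded degree. Their number of connected components is uniformly bounded. Moreover, any two points of one component can be joined within it by a curve of uniformly bounded length.

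**Lemma 5.** *For every $s>0$ there is a constant $C_s$, independent of $\lambda$, such that for all $\delta>0$ the set*

$$
\{G(\theta):\theta\in D,\ |\nabla G(\theta)|\le\delta\}
$$

*can be covered by $C_s(1+\delta^{-s})$ intervals of length $\delta$.*

*Proof.* We follow Yomdin's argument. The higher derivatives of $G$ are not bounded uniformly in $\lambda$, so we approximate $L$ and the $A_j$ rather than $G$.

Since $G$ is bounded, we may assume $\delta\le1$. Let $q=\lceil N/s\rceil$, and cover $D$ by $C\delta^{-N/q}$ balls of radius $\delta^{1/q}$. On each ball, replace $L,A_1,\dots,A_k$ by their Taylor polynomials of degree $q$. The error in $C^1$ is at most $C\delta$. Let $\tilde G$ be the resulting version of $G$. By (5) and $\lambda\le r_j$,

$$
|G-\tilde G|+|\nabla G-\nabla\tilde G|\le C_1\delta.
$$

The points of the ball with $|\nabla G|\le\delta$ lie in the subset $Z$ where $|\nabla\tilde G|\le(1+C_1)\delta$. The sets $Z$ form one semialgebraic family, whose parameters are the ball, the Taylor coefficients, $\lambda$, $\delta$ and the $r_j$. By the Tarski–Seidenberg theorem they have descriptions of bounded size, so the quoted fact applies.

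Integrating $\nabla\tilde G$ along curves shows that $\tilde G$, and hence $G$, varies by at most $C\delta$ on each component of $Z$. Each ball therefore contributes a bounded number of intervals. ∎

## B Escape Time Derivation

Choose $t_0\in(0,1]$, independent of $\lambda$, so that for $|\xi|\le1$ the flow $\dot\theta=-\nabla G^\xi(\theta)$ started in $D$ travels a distance at most $1$ in time $t_0$.

For $|\xi|\le\lambda$, a **$\xi$-move** takes $\theta\in D$ to any point $\theta'$ within $\lambda^4$ of the position of this flow at time $t_0$. The Hessian is bounded, so the gradient norm shrinks by at most a constant factor along the flow. Every $\xi$-move therefore satisfies

$$
G^\xi(\theta')\le G^\xi(\theta)-c|\nabla G^\xi(\theta)|^2+C\lambda^4.\tag{6}
$$

**Lemma 6.** *Starting from any $\theta\in K$, one can choose the shifts adaptively so that the following holds, whatever the errors in the moves. After at most $C\lambda^{-2}M^{-1/4}$ moves, the sequence has left $D$ or has reached a point $\theta'\in D\setminus K$ with $G(\theta')\le G(\theta)$.*

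*Proof.* Put $\delta=\sqrt M\lambda^2\le\lambda$. We proceed in stages, each starting in $K$. We stop as soon as a move ends outside $D$ or a stage ends outside $K$. Let $\vartheta_0$ be the starting point of a stage, and let $\gamma=|\nabla G(\vartheta_0)|$.

*Descent stage: $\gamma>\delta$.* Make one $0$-move. Since $\gamma^2>M\lambda^4$, (6) shows that $G$ falls by at least $c\gamma^2$.

*Shift-and-release stage: $\gamma\le\delta$.* Take $\xi$ from Lemma 4. Put $I=\lceil1/\lambda\rceil$ and $\xi_i=(1-i/I)\xi$. For $i=1,\dots,I$, make a $\xi_i$-move from $\vartheta_{i-1}$ to $\vartheta_i$.

Let $\gamma_i=|\nabla G^{\xi_i}(\vartheta_{i-1})|$. We have $\nabla_\xi G^\xi=\sigma_\epsilon W^{\mathsf T}\nabla_bG^\xi$ and $|\xi_i-\xi_{i-1}|\le\lambda^2$. Taylor expansion at $\xi_i$ gives

$$
G^{\xi_i}(\vartheta_{i-1})\le G^{\xi_{i-1}}(\vartheta_{i-1})+C\lambda^2\gamma_i+C\lambda^4.
$$

Combining this with (6) and $C\lambda^2\gamma_i-c\gamma_i^2\le C'\lambda^4$, we obtain

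$$
G^{\xi_i}(\vartheta_i)\le G^{\xi_{i-1}}(\vartheta_{i-1})+C\lambda^4.
$$

Now sum over $i$. Since $\xi_0=\xi$ and $\xi_I=0$, a completed stage gives

$$
G(\vartheta_I)\le G^\xi(\vartheta_0)+C\lambda^3\le G(\vartheta_0)-cM\lambda^3.
$$

*Counting.* The values of $G$ at the starts of the stages are decreasing. Consider the descent stages with $\gamma\in(\delta',2\delta']$. Their starting values are separated by $c\delta'^2$. By Lemma 5, their number is at most $C(1+\delta'^{-s})(1+1/\delta')$. Summing over $\delta'=2^i\delta\le C$ gives at most $C\delta^{-1-s}$ descent stages.

In the same way, the number of shift-and-release stages is at most

$$
C\delta^{-s}\Big(1+\frac{\delta}{M\lambda^3}\Big)\le\frac{C\delta^{-s}}{\sqrt M\lambda}.
$$

Each has at most $2/\lambda$ moves, so together they also contribute at most $C\delta^{-1-s}$ moves.

Finally, take $s=2^{-k-3}$. Then $\delta^{-s}\le\lambda^{-2s}=M^{1/4}$, and so $\delta^{-1-s}\le\lambda^{-2}M^{-1/4}$. ∎

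We next realize the moves by reweighting the samples. Let

$$
H_j^\xi(\epsilon)=e^{\xi\cdot\epsilon-|\xi|^2/2}\,\mathrm{He}_j(\epsilon-\xi).
$$

Call $P_n$ **good** if

$$
P_n\Big[e^{6|\epsilon|}\big(1+\sup_{D^+}|\nabla\mathcal L|\big)^2\Big]\le C_0
$$

and, for all $\theta\in D^+$, $|\xi|\le1$ and $0\le j\le k$,

$$
\big|(P_n-P)H_j^\xi\big|+\big|(P_n-P)[H_j^\xi\otimes\nabla\mathcal L]\big|\le C_0n^{-1/2}.
$$

For $C_0$ large, $P_\infty$ is good, and for each finite $n$ the law $P_n$ is good with probability at least $1-p/2$. The first condition follows from (S) and Markov's inequality. For the second, (S) shows that every derivative in $(\theta,\xi)$ of these centered averages has mean square $O(1/n)$. Sobolev embedding gives the same bound for their suprema, and Markov's inequality applies again.

**Proposition 7.** *Suppose that $P_n$ is good and $\rho\le\lambda^{12}$. Start SGD at any $\theta\in K$. With probability at least $\frac14\exp(-CM^{-1/4}/\eta)$, within $\lambda^{-2}/\eta$ steps it leaves $D$ or visits a point $\theta'\in D\setminus K$ with $G(\theta')\le G(\theta)$.*

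*Proof.* By (1) and a Gaussian change of variables, $A_j(\theta^\xi)=P[H_j^\xi\mathcal L(\theta;\cdot)]$. The chain rule then gives

$$
\nabla G^\xi(\theta)=P\big[w\,\nabla\mathcal L(\theta;\cdot)\big],\qquad w=H_0^\xi-\lambda\sum_{j=1}^k\big\langle\nabla\phi_j(A_j(\theta^\xi)),H_j^\xi\big\rangle .
$$

Here $Pw=1$. Since $|\nabla\phi_j|\le1$, we also have $|w-1|\le C\lambda e^{|\epsilon|}$ for $|\xi|\le\lambda$.

Let $w_+=\max(w,0)$. If $w<0$, then $|w-1|>1$. Hence

$$
0\le w_+-w\le|w-1|^6\le C\lambda^6e^{6|\epsilon|}.
$$

Define the probability law $Q_{\theta,\xi}=w_+P_n/P_n[w_+]$. By goodness and $n^{-1/2}\le\lambda^6$, we have $P_n[w_+]=1+O(\lambda^6)$. Uniformly on $D^+$, it follows that

$$
Q_{\theta,\xi}[\nabla\mathcal L]=\nabla G^\xi(\theta)+O(\lambda^6),\qquad Q_{\theta,\xi}\big[|\nabla\mathcal L|^2\big]\le C.\tag{7}
$$

Bounding relative entropy by the $\chi^2$ divergence gives

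$$
\mathrm{KL}(Q_{\theta,\xi}\,\|\,P_n)\le\frac{P_n[(w-1)^2]}{P_n[w_+]^2}\le C\lambda^2.\tag{8}
$$

To attempt a $\xi$-move, run $\lfloor t_0/\eta\rfloor$ steps of SGD, drawing each sample from $Q_{\theta_t,\xi}$. Abort if the iterate leaves $D^+$.

By (7) and Gronwall's inequality, up to that exit the distance from the flow is at most $C(\max_t|\mathcal M_t|+\lambda^6+\eta)$. Here $\mathcal M_t$ is the martingale of accumulated sampling errors. Doob's inequality gives $\mathbb E\max_t|\mathcal M_t|^2\le C\eta\le C\lambda^{12}$. So, except with probability $C\lambda^4$, the attempt stays in $D^+$ and is a $\xi$-move.

Now follow the strategy of Lemma 6. Return to sampling from $P_n$ when the strategy ends or an attempt fails. There are at most $C\lambda^{-2}M^{-1/4}\le\lambda^{-2}$ attempts. Under the resulting path law $\mathbb Q$, the event $E$ in the statement therefore has probability at least $1-C\lambda^2\ge1/2$.

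Let $\mathbb P$ be the path law of plain SGD. By (8) and the chain rule for relative entropy,

$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le C\lambda^{-2}M^{-1/4}\cdot\frac{|\mathcal B|}{\eta}\cdot\lambda^2\le\frac{CM^{-1/4}}\eta.
$$

The data-processing inequality gives $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$. The claimed bound on $\mathbb P(E)$ follows. ∎

*Proof of Theorem 1.* Take $\lambda=\rho^{1/12}$. Both outcomes in Proposition 7 lie outside $K$. Applying the proposition to successive blocks of steps gives

$$
\sup_{\theta\in K}\mathbb E_\theta\tau_K\le4\big(1+\lambda^{-2}/\eta\big)\exp\!\big(C\rho^{2^{-k}/48}/\eta\big).
$$

Since $\rho\ge\eta$, the prefactor is polynomial in $1/\eta$. Since $2^{-k-6}<2^{-k}/48$, the stated bound holds for small $\rho$. ∎

## C Further Details on the Long-Time Behavior

We add to the definition of goodness the condition $P_n\exp(\kappa_0\sup_D|\nabla\mathcal L|)\le C_0$. For $C_0$ large, $P_n$ is still good with probability at least $1-p$.

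The next estimate is standard and does not use Gaussianity. It needs only that the batch gradient $g$ has a bounded exponential moment and mean $\nabla L+O(n^{-1/2})$ on $D$.

**Lemma 8.** *Let $\alpha<\beta$, and suppose that no critical point in $D$ has its loss in $[\alpha,\beta]$. Let $U_T$ count the upcrossings of $[\alpha,\beta]$ by $L(\theta_t)$ completed before $\min(T,\tau_D)$. There is a $c_0>0$ such that $\mathbb E\,U_T\le4Te^{-c_0/\eta}$ for all $T\ge1$ and all small $\rho$.*

*Proof.* If $\theta_t,\theta_{t+1}\in D$, then $L(\theta_{t+1})-L(\theta_t)\le\eta V$, where

$$
V=-\nabla L(\theta_t)\cdot g+C\min(\eta|g|^2,|g|).
$$

Since $|V|\le C|g|$, for small $\kappa$ we have

$$
\mathbb E[e^{\kappa V}\mid\theta_t]\le1-\kappa|\nabla L(\theta_t)|^2+C\kappa(\eta+n^{-1/2})+C\kappa^2.
$$

Fix $\kappa$ small, and then take $\rho$ small. The right side is at most $1$ when $L(\theta_t)\in[\alpha,\beta]$, and at most $2$ throughout $D$.

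Set $c_0=\kappa(\beta-\alpha)$, $q=e^{-c_0/\eta}$ and

$$
Z_t=e^{\kappa(L(\theta_t)-\beta)/\eta}\,\mathbf 1_{t<\tau_D}.
$$

Sum the increments of $Z$, up to time $T$, over the intervals that begin when $L\le\alpha$ and end when next $L\ge\beta$. Each increment has conditional mean at most $q$. A completed upcrossing contributes at least $1-q$, and an unfinished interval contributes at least $-q$. Thus $(1-q)\mathbb E\,U_T\le(T+1)q$, which proves the lemma once $q\le1/2$. ∎

*Proof of Theorem 2.* Fix $\theta_*\in K$ and write $L_*=L(\theta_*)$. We claim that there are $\alpha<\beta<L_*$, satisfying the hypothesis of Lemma 8, with the following property.

> For each $a'>0$ there are a neighborhood $O\subset\{L>\beta\}$ of $\theta_*$ and a time $T_0$ such that, for small $\rho$, SGD started in $O\cap D$ leaves $D$ or reaches $\{L\le\alpha\}$ within $T_0/\eta$ steps with probability at least $e^{-a'/\eta}$.

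If $\theta_*$ is not critical, the gradient flow of $L$ lowers the loss by a fixed amount from all nearby points. Choose $[\alpha,\beta]$ within this drop and away from the critical values. By the Gronwall estimate of App. B, SGD follows the flow with probability tending to one. This proves the claim in this case.

If $\theta_*$ is critical, choose $\alpha<\beta<L_*$ so that $[\alpha,L_*)$ contains no critical value from $D$. By (3), $\nu=S_k(\theta_*)/4$ is positive. For a small fixed $\lambda$, apply Proposition 7 with $\{\theta\in D:S_k\ge\nu\}$ in place of $K$, and put

$$
O=\{S_k>3\nu,\ \ \beta<L<L_*+\lambda\nu/2\}.
$$

Start at $\theta\in O\cap D$. With probability at least $\frac14\exp(-CM^{-1/4}/\eta)$, SGD leaves $D$ or reaches a point $\theta'\in D$ with $S_k(\theta')<\nu$ and $G(\theta')\le G(\theta)$. Since $0\le\sum_j\phi_j(A_j)-S_k\le k/M$, in the second case

$$
L(\theta')\le L(\theta)-\lambda(2\nu-k/M)\le L_*-\lambda\nu.
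$$

There is no critical point in $D\cap\{\alpha\le L\le L_*-\lambda\nu\}$. The gradient flow from $\theta'$ therefore leaves $D$ or enters $\{L<\alpha\}$. Both targets are open, so by compactness this happens in bounded time and with a uniform margin. For small $\rho$, SGD does the same with probability at least $1/2$. Choosing $\lambda$ with $CM^{-1/4}<a'/2$ proves the claim.

Now group the visits to $O$ before $\min(T,\tau_D)$ into trials. A trial starts at a visit and lasts $\lceil T_0/\eta\rceil$ steps, and the next trial starts at the first later visit. Call a trial successful if the event in the claim occurs during it. Each trial succeeds with conditional probability at least $e^{-a'/\eta}$.

A successful trial that is followed by another trial produces an upcrossing. There are thus at most $1+U_T$ successes. By Lemma 8, the expected number of visits to $O$ is at most

$$
(T_0/\eta+2)\,e^{a'/\eta}\big(1+4Te^{-c_0/\eta}\big).
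$$

The constant $c_0$ does not depend on $a'$, so we may take $a'=\min(a,c_0)/2$. Covering $K$ by finitely many of the resulting neighborhoods and summing gives (4). ∎

*Proof of Corollary 3.* Write the GELU as $\psi(z)=z\Phi(z)$, where $\Phi$ is the normal distribution function. Assumption (S) holds, and $\sup_D|\nabla\mathcal L|\le C(1+|\epsilon|)^2$ has an exponential moment.

The function $\psi$ is entire and satisfies $|\psi(z)|\le(1+|z|)^2e^{(\operatorname{Im}z)^2/2}$. In a small complex neighborhood of a real $\theta$, the last-layer preactivations have imaginary parts bounded by a small multiple of $1+|\epsilon|$. The Gaussian integral defining $L$ is therefore holomorphic there. Hence $L$ is real-analytic, and a real-analytic function has finitely many critical values on each compact set [13].

The set $K$ is compact, so it remains to show that the outputs at a blind point do not depend on the noise. Restrict the noise to a line $e=su$, $s\in\mathbb R$. Let $R_i(s)$ run over the residuals of all examples and output coordinates. Blindness says that $\sum_iR_i(s)^2$ is constant for real $s$, and hence for complex $s$.

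Using $\psi(-z)=\psi(z)-z$, write each $R_i$ as a real affine function plus a real linear combination of terms $\psi(z+vs)$, with distinct pairs $(v,z)$ and $v>0$. Along $s=te^{\mathrm i\pi/3}$, $t\to\infty$, the standard asymptotics of $\Phi$ give

$$
|\psi(z+vs)|\sim(2\pi)^{-1/2}\exp\!\big(v^2t^2/4-zvt/2-z^2/2\big).
$$

Suppose that some such term has a nonzero coefficient. Among all that do, take the largest $v$ and then the smallest $z$. This term dominates, so $R_i=(\mu_i+o(1))\psi(z+vs)$ with real $\mu_i$ that are not all zero. Then

$$
\sum_iR_i^2=\Big(\sum_i\mu_i^2+o(1)\Big)\psi(z+vs)^2
$$

is unbounded, a contradiction.

Every $R_i$ is therefore affine. Their squares have a constant sum, so each is constant. Thus $K$ contains no blind point, and Theorem 2 applies. ∎
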